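# Minimal face spaces for symmetric hybrid methods on agglomerated meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many unknowns a non-planar face must carry for a hybrid discretisation of the Poisson problem to converge with order $k+1$ on quasi-uniform meshes of star-shaped agglomerates. We consider schemes with symmetric positive semidefinite cell matrices and local loads that approximate traces and fluxes on planar faces. Their unknowns on non-planar faces are arbitrary. In the worst case over such meshes, the number is exactly $2k+2$ in two dimensions and $(k+1)(k+3)$ in three. For faces that are sufficiently flat relative to the mesh regularity, it is exactly $k+1$ and $\lfloor (k+2)^2/2\rfloor$. The enriched spaces in current use have dimension up to $\binom{k+d+1}{d}$. On convex domains, the scheme attaining our bounds has optimal $H^1$ and $L^2$ errors, and its V-cycle converges uniformly given enough smoothing steps.

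## 1. Introduction

Hybrid high-order (HHO) methods [6] reduce an elliptic problem to a system for unknowns on the mesh faces. On a planar face, polynomials of degree $k$ give order $k+1$, at a cost of $O(k^{d-1})$ unknowns. Agglomeration produces faces that are not planar. Badia and Manyer [1] proved error estimates and uniform V-cycle convergence on such meshes using the spaces
$$
\mathbb P^0+\nabla\mathbb P^{k+1}\cdot\boldsymbol n_F \tag{1.1}
$$
of Yemm [15]; see also [2]. The dimension of (1.1) is bounded however many planar pieces $F$ has. The bound, however, is $\binom{k+d+1}{d}$, the size of a full cell polynomial. We ask how far this number can be lowered.

The question has been studied mostly at lowest order. Lipnikov, Shashkov and Svyatskiy [11] found that one unknown per warped face is in general too few for their mimetic scheme. Brezzi, Lipnikov and Shashkov [4] proved convergence with three, and asked whether symmetry forces the additional unknowns. Pitassi et al. [14] gave a symmetric scheme with one unknown per face and verified its convergence numerically. There a global linear system determines the point attached to each face, planar or not, so the unknowns need not approximate face averages. At higher order, one can raise the degree on curved faces [3] or, in two dimensions, straighten the interfaces geometrically [7]. We know of no lower bound for general $k$.

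We prove matching lower and upper bounds for every $k$. The lower bounds apply to symmetric schemes with local loads whose unknowns on planar faces approximate the trace. Their error is measured through traces and fluxes, and only on cells having no non-planar face. They cover in particular every symmetric, cell-wise positive modification of HHO that leaves those cells unchanged and keeps the load local.

Two bilinear forms on the harmonic polynomials of degree at most $k+1$ govern the answer. The first is $b_F(p,q)=\int_F q\,\partial_np$. A scheme with $r$ unknowns on $F$ replaces it by a form of rank at most $r$, and positivity bounds the difference by the energy in the two adjacent cells. The second is Green's form $\omega_F=b_F-b_F^{\mathsf T}$, which a symmetric scheme must reproduce, so that $2r\ge\operatorname{rank}\omega_F$. Conversely, on a nearly flat face, a skew-symmetric elimination of $\omega_F$ gives a stable element with exactly half its rank.

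The main result is Theorem 4. Let $D$ be the dimension of this space of harmonic polynomials. On the mesh class of [1], the worst-case number of unknowns per face is $D-1$. For sufficiently flat faces it is $\lfloor D/2\rfloor$, with a flatness threshold independent of the mesh size. With one unknown fewer, a full order is lost on some family of meshes. For $k=0$ and $d=3$, the three unknowns of [4] are thus optimal in our class, while mildly warped faces need exactly two. The meshes forcing $D-1$ contain thin cells, whose aspect ratio may depend on $k$ but not on the mesh size. On convex domains, the minimal scheme retains the error estimates and the V-cycle convergence of [1].

Sect. 2 defines the meshes and the class of schemes. Sect. 3 computes the ranks of the two forms, and Sect. 4 derives the lower bounds. Sect. 5 constructs the minimal scheme and Sect. 6 analyses it. Sect. 7 treats the multigrid method, and Sect. 8 states the exact counts.

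## 2. Setting

The constants hidden in $\lesssim$ and $\simeq$ depend only on the domain, the degree $k\ge0$ and the parameter $\varrho$ below. In Sect. 4 and Corollary 1 they may also depend on a fixed reference mesh.

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope. For $f\in L^2(\Omega)$, the solution $u\in H^1_0(\Omega)$ of $-\Delta u=f$ satisfies $\|u\|_{H^2}\lesssim\|f\|$. Norms and inner products of functions without a subscript are those of $L^2(\Omega)$. Functions are extended outside $\Omega$ by Stein's operator.

### 2.2. Meshes

A mesh is a partition of $\Omega$ into open polytopes. As in [1], an interior face is the whole common boundary $F=\bar t\cap\bar t'$ of two cells, and a boundary face is a set $\bar t\cap\partial\Omega$, provided these have positive surface measure. We denote the two collections by $\mathcal F^{\rm in}$ and $\mathcal F^{\rm bd}$.

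On an interior face, $\boldsymbol n_F$ points from $t$ to $t'$ and $[v]\doteq v_t-v_{t'}$. On a boundary face it points outwards. The sign $\iota_{tF}=\pm1$ makes $\iota_{tF}\boldsymbol n_F$ the outward normal of $t$.

**Assumption 1** (Mesh regularity). *Every cell has diameter at most $h$, has at most $1/\varrho$ faces, and is star-shaped with respect to a ball $B(x_t,\varrho h)$.*

Then $(x-x_t)\cdot\boldsymbol n\ge\varrho h$ on $\partial t$, $|\partial t|\simeq h^{d-1}$, and [1, Lemma 1]
$$
\|v\|_{\partial t}^2\lesssim h^{-1}\|v\|_t^2+h\|\nabla v\|_t^2\qquad\forall v\in H^1(t). \tag{2.1}
$$
Adding the star-shapedness inequalities on the two sides of an interior face shows that $\boldsymbol m_F\doteq(x_{t'}-x_t)/(2h)$ satisfies
$$
|\boldsymbol m_F|\le1,\qquad \boldsymbol m_F\cdot\boldsymbol n_F\ge\varrho\quad\text{on }F. \tag{2.2}
$$

**Definition 1** (Flat faces). *An interior face is $\varepsilon$-flat if some hyperplane $\Pi$, with unit normal $\boldsymbol\nu$, satisfies*
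$$
\int_F\big(|\boldsymbol n_F-\boldsymbol\nu|+h^{-1}\operatorname{dist}(x,\Pi)\big)\le\varepsilon|F|.
$$

### 2.3. Polynomial spaces and face forms

Let $\mathbb H\subset\mathbb P^{k+1}$ be the space of harmonic polynomials. On any hyperplane $\Pi$, the Cauchy data $p\mapsto(p,\partial_np)$ map $\mathbb H$ bijectively onto $\mathbb P^{k+1}(\Pi)\times\mathbb P^k(\Pi)$. Hence
$$
D\doteq\dim\mathbb H=2k+3\quad(d=2),\qquad D=(k+2)^2\quad(d=3).
$$
The two face forms are
$$
b_F(p,q)\doteq\int_Fq\,\nabla p\cdot\boldsymbol n_F,\qquad \omega_F(p,q)\doteq b_F(p,q)-b_F(q,p).
$$
Their ranks always refer to their restrictions to $\mathbb H\times\mathbb H$.

Let $B_t\doteq B(x_t,2h)$, and let $B_F$ be a ball of radius $h$ centred on $F$. Thus $t\subset B_F\subset B_t$ when $F\subset\partial t$. We write $|p|_F$ for the root mean square of $p$ over $B_F$. On $\mathbb P^{k+3}$ this norm is equivalent to $h^{-d/2}\|p\|_t$ and to $\|p\|_{L^\infty(B_t)}$.

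### 2.4. Hybrid schemes and their error

We describe schemes after static condensation.

**Definition 2** (Hybrid schemes). *A symmetric hybrid scheme consists of finite-dimensional spaces $M_F$ for $F\in\mathcal F^{\rm in}$, symmetric bilinear forms $a_t$ on $M\doteq\prod_FM_F$ involving only the faces of $t$, and loads $\Lambda_f\in M'$ linear in $f$, such that:*

- *(S1) $a\doteq\sum_ta_t$ is nondegenerate;*
- *(S2) $\Lambda_f$ vanishes on $M_F$ whenever $f=0$ within distance $C_0h$ of $F$, for a fixed $C_0\ge2$;*
- *(S3) $\mathbb P^0\subset M_F\subset L^2(F)$ whenever $F$ is planar.*

*The scheme is positive if every $a_t$ is positive semidefinite. Its solution $\lambda\in M$ is defined by $a(\lambda,\cdot)=\Lambda_f$.*

The forms $a_t$ may depend on the entire mesh, and no bound on them is assumed.

Call a cell *ordinary* if all its faces are interior and planar. On such a cell, let $\pi$ be the face-wise $L^2$ projector onto the spaces $M_F$. Define the numerical flux $\sigma_t\in\prod_{F\subset\partial t}M_F$ by $(\sigma_t,\mu)_{\partial t}=a_t(\lambda,\mu)$. Where $f$ vanishes, the discrete $H^1$ error is
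$$
\operatorname{err}_t(u)^2\doteq h^{-1}\min_{c\in\mathbb R}\|\lambda-\pi u-c\|_{\partial t}^2+h\|\sigma_t-\partial_nu\|_{\partial t}^2+h\|\lambda-\pi u\|_{\partial t}^2 .
$$

The lower bounds use only $D$ smooth solutions. Take $\Omega=(0,1)^d$ and $\Omega_0\doteq(\frac14,\frac34)^d$. Fix $\chi\in C_c^\infty(\Omega)$ equal to one on $[\frac18,\frac78]^d$, and a basis $\psi_1,\dots,\psi_D$ of $\mathbb H$. Set
$$
\operatorname{Err}^2\doteq\sum_{i=1}^D\ \sum_{t\subset\Omega_0\text{ ordinary}}\operatorname{err}_t(\chi\psi_i)^2 .
$$

*Remark 1* (Relation to the energy error). Suppose $a_t$ is the condensed HHO form of [1] on an ordinary cell. Then $a_t(\pi p,\mu)=(\partial_np,\mu)_{\partial t}$ for $p\in\mathbb H$, and $a_t(\mu,\mu)\simeq h^{-1}\min_c\|\mu-c\|^2_{\partial t}$ by [1, Sect. 3.1]. For the solutions above, the first two terms of $\operatorname{err}_t^2$ are therefore together equivalent to the squared energy error $a_t(\lambda-\pi u,\lambda-\pi u)$. The third is the squared discrete $L^2$ error.

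## 3. Analysis of the face forms

We need nearly flat faces on which both forms have the largest possible rank. The following fact is classical; compare [9].

**Lemma 1** (Forms of maximal rank). *Let $\mathcal S$ be an additive group of bilinear forms on $\mathbb H$, and let $\beta_0\in\mathcal S$ have maximal rank. If $\beta_0(p,\cdot)=0$ and $\beta_0(\cdot,q)=0$, then $\beta(p,q)=0$ for every $\beta\in\mathcal S$.*

*Proof.* Take a nonzero minor of $\beta_0$ of maximal size and border it with $p$ and $q$. The corresponding minor of $\beta_0+s\beta$ is a polynomial in $s$ that vanishes at all integers, hence identically. Its linear coefficient is $\beta(p,q)$ times the original minor. ∎

For $d=2$ let $N=2$, $\boldsymbol y^0=(\boldsymbol e_1,-\boldsymbol e_1)$ and $S_i=\{y_i\}$. For $d=3$ let $\boldsymbol y^0$ list, anticlockwise, the vertices of a regular $N$-gon inscribed in the unit circle of $\{x_3=0\}$, and let $S_i=[y_i,y_{i+1}]$ with indices modulo $N$. Brackets around points denote convex hulls. For $\boldsymbol y=(y_1,\dots,y_N)$ near $\boldsymbol y^0$, the *fan* $F_{\boldsymbol y}\doteq\bigcup_i[0,S_i]$ is a graph, which we orient upwards.

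**Lemma 2** (Generic fans). *For a suitable $N$, depending only on $d$ and $k$, there are $\boldsymbol y$ arbitrarily close to $\boldsymbol y^0$ such that*
$$
\operatorname{rank}b_{F_{\boldsymbol y}}=D-1,\qquad \operatorname{rank}\omega_{F_{\boldsymbol y}}=2\lfloor D/2\rfloor .
$$

*Proof.* Larger ranks are impossible, since $b_F(1,\cdot)=0$ and a skew form has even rank.

*Step 1: $d=2$.* For the straight segment $F_{\boldsymbol y^0}$, the kernel of $\omega$ consists of the $p$ with $\partial_np=0$ whose trace is orthogonal to $\mathbb P^k$. It is one-dimensional, so $\omega$ has rank $2k+2$ for all nearby $\boldsymbol y$.

Choose $\boldsymbol y$ so that the angle between the two segments $F_1,F_2$ is an irrational multiple of $\pi$. The form $b_F$ is the $L^2$ product of two maps from $\mathbb H$ to $\mathbb P^k(F_1)\times\mathbb P^k(F_2)$: the normal derivative and the projected trace. It suffices to show that both are onto.

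Use polar coordinates $(r,\vartheta)$ with $\vartheta=0$ on $F_1$, and let $1\le j\le k+1$. The normal derivative of $r^j\cos j\vartheta$ vanishes on $F_1$ and is a nonzero multiple of $r^{j-1}$ on $F_2$. The trace of $r^j\sin j\vartheta$ vanishes on $F_1$ and is a nonzero multiple of $r^j$ on $F_2$. The projections of $r,\dots,r^{k+1}$ span $\mathbb P^k(F_2)$, because any $g\in\mathbb P^k(F_2)$ orthogonal to them satisfies $\int_{F_2} rg^2=0$. Exchanging $F_1$ and $F_2$ concludes.

*Step 2: reduction for $d=3$.* For $y,z\in\mathbb R^3$, let $b_{y,z}(p,q)$ be the flux of $q\nabla p$ through the oriented triangle $[0,y,z]$. It is polynomial in $(y,z)$, changes sign when $y$ and $z$ are exchanged, and vanishes if either is zero. Thus $b_{\boldsymbol y}\doteq\sum_ib_{y_i,y_{i+1}}$ is polynomial on all of $(\mathbb R^3)^N$, and it equals $b_{F_{\boldsymbol y}}$ near $\boldsymbol y^0$.

The finite sums of forms $b_{y,z}$ make up an additive group $\mathcal S$. For all large $N$, a given member of $\mathcal S$ equals $b_{\boldsymbol y}$ with $\boldsymbol y=(0,y,z,0,y',z',0,\dots,0)$. It therefore suffices to attain each of the two ranks somewhere in $\mathcal S$. The product of the two corresponding minors is then a nonzero polynomial in $\boldsymbol y$, so it is nonzero on a dense set.

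*Step 3: the rank of $b$.* If the maximal rank in $\mathcal S$ were below $D-1$, Lemma 1 would give a nonconstant $p$ and a nonzero $q$ with $b_{y,z}(p,q)=0$ for all $y,z$. A triangle lying in a plane through the origin is a signed sum of three triangles with a vertex at the origin. Hence $q\nabla p$ is tangent to every such plane, and $\nabla p$ is radial. So $p$ is constant on spheres, hence constant by the maximum principle. This is a contradiction.

*Step 4: the rank of $\omega$.* Apply Lemma 1 to $\{\beta-\beta^{\mathsf T}:\beta\in\mathcal S\}$. A maximal rank below $D-1$ would give independent $p,q$ such that $V\doteq q\nabla p-p\nabla q$ has no flux through any triangle with a vertex at the origin. Since $\operatorname{div}V=0$, it has no flux through any triangle at all. So $V=0$ and $p/q$ is constant, again a contradiction. The maximal rank is therefore even and at least $D-1$. ∎

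## 4. Lower bounds

### 4.1. The meshes

Let $\hat Q\doteq(-2,2)^d$. For $\boldsymbol y=\boldsymbol y^0$, the simplices $[0,\pm\boldsymbol e_d,S_i]$ triangulate a convex bipyramid. Extend this triangulation to $\hat Q$ by adding the corners one at a time, joining each to the boundary facets visible from it. The result remains a triangulation when $\boldsymbol y$ moves in a small neighbourhood of $\boldsymbol y^0$.

For $0<\eta\le\frac12$, cut each $[0,\pm\boldsymbol e_d,S_i]$ into $[0,\pm\eta\boldsymbol e_d,S_i]$ and $[\pm\eta\boldsymbol e_d,\pm\boldsymbol e_d,S_i]$. Agglomerate the simplices of the first kind into two cells $\hat t^\pm$. The point $\pm\frac\eta2\boldsymbol e_d$ lies strictly on the inner side of every facet of $\hat t^\pm$, so that cell is star-shaped with respect to a ball around it. The two cells share the face $\hat F\doteq F_{\boldsymbol y}$. Each of their other faces is a single facet of a simplex.

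Let $\mathcal T_h(\boldsymbol y,\eta)$ be the mesh of $(0,1)^d$ made of $(4n)^d$ translated, scaled copies of this block, each of diameter $h$. It satisfies Assumption 1 with $\varrho$ depending only on $d$, $k$ and $\eta$. The copies of $\hat F$ are its only non-planar interior faces.

### 4.2. Loss of one order

**Theorem 1** (Lower bounds). *In each of the following cases there are $c,h_0>0$ such that every scheme of the stated kind on $\mathcal T_h(\boldsymbol y,\eta)$, $h\le h_0$, satisfies*
$$
\operatorname{Err}\ge c\,h^k .
$$

*(a) For suitable $\boldsymbol y$ and $\eta$: positive symmetric hybrid schemes with $\dim M_F<D-1$ on the non-planar interior faces.*

*(b) For $\eta=\frac12$, any $\varepsilon>0$, and a suitable $\boldsymbol y$ making all interior faces $\varepsilon$-flat: symmetric hybrid schemes, positive or not, with $\dim M_F<\lfloor D/2\rfloor$ on the non-planar interior faces.*

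*Proof.* Take $\boldsymbol y$ from Lemma 2, in case (b) close enough to $\boldsymbol y^0$ for $\varepsilon$-flatness. Let $|p|$ be the Euclidean norm of the coefficients of $p\in\mathbb H$ in the basis $(\psi_i)$, and give bilinear forms the induced norm. Put $E^\pm(\hat p,\hat q)\doteq(\nabla\hat p,\nabla\hat q)_{\hat t^\pm}$, and let $s_0$ be the least nonzero singular value of $b_{\hat F}$. The cells $\hat t^\pm$ have volume $O(\eta)$, while $s_0$ does not depend on $\eta$. In case (a) we can thus fix $\eta$ so that
$$
\|E^++E^-\|\le s_0/4. \tag{4.1}
$$

Consider a block $Q=x_0+\kappa\hat Q\subset\Omega_0$, with $\kappa\simeq h$, cells $t^\pm$ and face $F$. For $p\in\mathbb H$, let $\lambda(p)$ be the discrete solution for $u=\chi p$. For small $h$, (S2) makes its load vanish on all faces of $Q$.

Let $\operatorname{err}_Q(p)^2$ be the sum of $\operatorname{err}_t(\chi p)^2$ over the ordinary cells of $Q$, and define $\theta\ge0$ by $\sum_i\operatorname{err}_Q(\psi_i)^2=\theta^2h^{2k+d}$. Since $\operatorname{err}_Q$ is a seminorm,
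$$
\operatorname{err}_Q(p)\le\theta h^{k+d/2}|p|.
$$
There are $\simeq h^{-d}$ such blocks, so it suffices to prove $\theta\gtrsim1$. We may assume $\theta$ is below any fixed constant.

*Step 1: Cauchy data around the two cells.* Let $\Gamma^\pm\doteq\partial t^\pm\setminus F$ and $\Gamma\doteq\Gamma^+\cup\Gamma^-$, with normals pointing out of $t^\pm$. On each face in $\Gamma$, let $\sigma(p)$ be minus the numerical flux of the adjacent simplex. The discrete equations give
$$
a_{t^\pm}(\lambda(p),\mu)=(\sigma(p),\mu)_{\Gamma^\pm}\qquad\text{for }\mu\text{ supported on }\Gamma^\pm .
$$

Let $c(p)$ be the mean of $\lambda(p)-\pi p$ over one fixed face in $\Gamma$. The ordinary cells of $Q$ are connected through faces of measure $\simeq h^{d-1}$. Across such a face, the minimising constants in $\operatorname{err}_t$ differ by $\lesssim h^{1-d/2}\operatorname{err}_Q(p)$. All of them are therefore within this distance of $c(p)$, and
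$$
h^{d/2}|c(p)|+h^{-1/2}\|\lambda(p)-\pi p-c(p)\|_\Gamma+h^{1/2}\|\sigma(p)-\partial_np\|_\Gamma\lesssim\theta h^{k+d/2}|p|. \tag{4.2}
$$
In particular we may assume $|c(1)|\le\frac12$.

For $\hat p\in\mathbb H$, put
$$
p\doteq\hat p\big((\cdot-x_0)/\kappa\big),\qquad p^*\doteq p-\frac{c(p)}{1+c(1)} .
$$
Then $p^*$ is linear in $\hat p$, and $p^*+c(p^*)=p$. If $|\hat p|\le1$, then $|p|\lesssim h^{-k-1}$ and $|c(p)|\lesssim h^{-1}$, so $|p^*|\lesssim h^{-k-1}$. Applying (4.2) to $p^*$ gives
$$
h^{-1/2}\|\lambda(p^*)-\pi p\|_\Gamma+h^{1/2}\|\sigma(p^*)-\partial_np\|_\Gamma\lesssim\theta h^{d/2-1}. \tag{4.3}
$$

*Step 2: a discrete Green formula.* Define bilinear forms on $\mathbb H$ by
$$
\alpha^\pm(\hat p,\hat q)\doteq\kappa^{2-d}a_{t^\pm}\big(\lambda(p^*),\lambda(q^*)\big),\qquad
\beta(\hat p,\hat q)\doteq\kappa^{2-d}a_{t^-}\big(\lambda(p^*),\lambda(q^*)|_F\big).
$$
The second argument of $\beta$ enters only through $M_F$, so $\operatorname{rank}\beta\le\dim M_F$. By the discrete equation on $F$, replacing $t^-$ with $t^+$ changes $\beta$ into $-\beta$.

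For $|\hat p|,|\hat q|\le1$, (4.3) gives
$$
(\sigma(p^*),\lambda(q^*))_{\Gamma^\pm}-(\partial_np,q)_{\Gamma^\pm}
=(\sigma(p^*),\lambda(q^*)-\pi q)_{\Gamma^\pm}+(\sigma(p^*)-\partial_np,q)_{\Gamma^\pm}=O(\theta h^{d-2}).
$$
Since $p$ is harmonic, $(\partial_np,q)_{\Gamma^\pm}=(\nabla p,\nabla q)_{t^\pm}\pm b_F(p,q)$. Splitting $\lambda(q^*)$ into its parts on $F$ and on $\Gamma^\pm$, we obtain
$$
\alpha^\pm=E^\pm\mp(\beta-b_{\hat F})+O(\theta). \tag{4.4}
$$

*Step 3: case (a).* Both $\alpha^\pm$ are positive semidefinite, so
$$
\|\alpha^-\|\le\|\alpha^++\alpha^-\|\le\|E^++E^-\|+C\theta .
$$
Then (4.4) and (4.1) give $\|\beta-b_{\hat F}\|\le s_0/2+C\theta$. On the other hand, $\operatorname{rank}\beta<\operatorname{rank}b_{\hat F}$ implies $\|\beta-b_{\hat F}\|\ge s_0$. Hence $\theta\gtrsim1$.

*Step 4: case (b).* The forms $\alpha^-$ and $E^-$ are symmetric, so (4.4) gives $\|\beta-\beta^{\mathsf T}-\omega_{\hat F}\|\lesssim\theta$. Moreover,
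$$
\operatorname{rank}(\beta-\beta^{\mathsf T})\le2\dim M_F<\operatorname{rank}\omega_{\hat F}.
$$
That norm is therefore at least the smallest nonzero singular value of $\omega_{\hat F}$, and again $\theta\gtrsim1$. ∎

## 5. The minimal scheme

We return to a general mesh satisfying Assumption 1. The use of harmonic polynomials and local particular solutions comes from Trefftz methods [10, 12].

### 5.1. Face elements

**Definition 3** (Face elements). *A face element is an inner product space $(M_F,(\cdot,\cdot)_F)$ with linear maps $\tau_F,\phi_F:\mathbb P^{k+3}\to M_F$, the discrete trace and flux, such that*
$$
\|\tau_Fw\|_F\lesssim|F|^{1/2}|w|_F,\qquad\|\phi_Fw\|_F\lesssim|F|^{1/2}|\nabla w|_F, \tag{5.1}
$$
*and such that $s_F(p,q)\doteq(\phi_Fp,\tau_Fq)_F-b_F(p,q)$ is symmetric on $\mathbb H$.*

The last condition says that the element reproduces Green's form on $\mathbb H$. It is a face-wise reciprocity law, related to the multisymplecticity studied in [13].

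The *harmonic element* is
$$
M_F\doteq\nabla\mathbb H\cdot\boldsymbol n_F\subset L^2(F),\qquad\tau_F\doteq\pi,\qquad\phi_F\doteq\pi\,\partial_n,
$$
where $\pi$ is the $L^2(F)$ projector onto $M_F$. It has $s_F=0$ and $\dim M_F\le D-1$. On a planar face, $M_F=\mathbb P^k(F)$.

Boundary faces carry no unknowns. On them we use $L^2(F)$ with the exact trace and normal derivative, so again $s_F=0$.

The harmonic space need not contain the constants. Nevertheless, every element on an interior face satisfies
$$
\|\tau_F1\|_F\simeq|F|^{1/2}. \tag{5.2}
$$
Indeed, $\phi_F1=0$ gives $s_F(\cdot,1)=s_F(1,\cdot)=0$. For $p=\boldsymbol m_F\cdot x$, (2.2) then gives $(\phi_Fp,\tau_F1)_F\ge\varrho|F|$, and (5.1) concludes. On boundary faces (5.2) is immediate.

### 5.2. Compression on flat faces

**Lemma 3** (Compressed element). *If $F\in\mathcal F^{\rm in}$ is $\varepsilon$-flat with $\varepsilon\le\frac12$, it has a face element with*
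$$
\dim M_F=\tfrac12\operatorname{rank}\omega_F\le\lfloor D/2\rfloor,\qquad|s_F(p,p)|\lesssim\varepsilon h|F|\,|\nabla p|_F^2\quad\forall p\in\mathbb H .
$$

*Proof.* We use skew-symmetric Gaussian elimination [5], with pivots adapted to the reflection in $\Pi$. Give $\mathbb H$ the norm $|\cdot|_F$ and set $b\doteq h|F|^{-1}b_F$, so that $\|b\|\lesssim1$. The reflection splits $\mathbb H$ into even and odd polynomials. The two projections are bounded, since $\Pi$ passes within distance $h$ of $F$.

Call a form $\beta$ *aligned* if $|\beta(p,q)|\lesssim\varepsilon|p|_F|q|_F$ whenever $p$ is even or $q$ is odd. An aligned form and its transpose are both $O(\varepsilon)$ on pairs of equal parity. A symmetric aligned form is $O(\varepsilon)$ on all pairs. The form $b$ is aligned by Definition 1, because $\partial_{\boldsymbol\nu}p$ vanishes on $\Pi$ for even $p$, and $q$ vanishes on $\Pi$ for odd $q$.

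*Step 1: elimination.* Set $\omega_0\doteq b-b^{\mathsf T}$. While $\omega_{i-1}\ne0$, choose pivots $p_i,q_i$ as in Step 2 and put
$$
\beta_i(p,q)\doteq\frac{\omega_{i-1}(p,q_i)\,\omega_{i-1}(p_i,q)}{\omega_{i-1}(p_i,q_i)},\qquad
\omega_i\doteq\omega_{i-1}-\beta_i+\beta_i^{\mathsf T}.
$$
Substitution shows that $\ker\omega_i$ contains $p_i$, $q_i$ and $\ker\omega_{i-1}$. Each step thus lowers the rank by two, and the process stops after $r=\frac12\operatorname{rank}\omega_F$ steps.

*Step 2: pivots.* Take $q_1=1$, and let $hp_1$ be the signed distance to $\Pi$. Then $p_1$ is odd, $q_1$ is even, and
$$
\omega_0(p_1,q_1)=|F|^{-1}\int_F\boldsymbol\nu\cdot\boldsymbol n_F\ge\tfrac12 .
$$
For $i\ge2$, maximise $|\omega_{i-1}(p_i,q_i)|$ over pairs of unit vectors, each even or odd. If their parities differ, order them so that $p_i$ is odd. In every step the pivots are bounded and $|\omega_{i-1}(p_i,q_i)|\gtrsim\|\omega_{i-1}\|$. Hence $\|\beta_i\|\lesssim\|\omega_{i-1}\|\lesssim1$.

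*Step 3: every $\beta_i$ is aligned.* By induction, $\omega_{i-1}$ is $O(\varepsilon)$ on pairs of equal parity. If the pivots have equal parity, then $\|\omega_{i-1}\|\lesssim\varepsilon$, so $\|\beta_i\|\lesssim\varepsilon$. Otherwise $p_i$ is odd and $q_i$ is even. For even $p$ the first factor in the numerator of $\beta_i$ is $O(\varepsilon)$, and for odd $q$ the second is. In either case the remaining quotient is bounded.

*Step 4: the element.* The form $\beta\doteq\sum_i\beta_i$ satisfies $\beta-\beta^{\mathsf T}=b-b^{\mathsf T}$. So $\beta-b$ is symmetric and aligned, whence $\|\beta-b\|\lesssim\varepsilon$. Take $M_F\doteq\mathbb R^r$ and
$$
\phi_Fp\doteq h^{-1}|F|^{1/2}\big(\omega_{i-1}(p,q_i)\big)_i,\qquad
\tau_Fq\doteq|F|^{1/2}\Big(\frac{\omega_{i-1}(p_i,q)}{\omega_{i-1}(p_i,q_i)}\Big)_i .
$$
Extend both maps to $\mathbb P^{k+3}$ through the $L^2(B_F)$ projector onto $\mathbb H$. The choice $q_1=1$ gives $\phi_F1=0$, so (5.1) holds. Finally, $s_F=h^{-1}|F|(\beta-b)$ vanishes on constants, which gives the stated bound. ∎

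### 5.3. The discretisation

For a cell $t$, let $M_t$ be the product of the spaces of all its faces, with inner product $(\cdot,\cdot)_{\partial t}$. Put $\tau_t\doteq(\tau_F)_F$ and $\phi_t\doteq(\iota_{tF}\phi_F)_F$. By Green's formula,
$$
E_t(p,q)\doteq(\phi_tp,\tau_tq)_{\partial t}=(\nabla p,\nabla q)_t+\sum_{F\subset\partial t}\iota_{tF}s_F(p,q)
$$
is symmetric on $\mathbb H$.

We use the compressed element on the non-planar $\varepsilon_0$-flat interior faces, and the harmonic element on all other interior faces. By Lemma 3, $\varepsilon_0=\varepsilon_0(d,k,\varrho)>0$ can be fixed so that
$$
\tfrac12\|\nabla p\|_t^2\le E_t(p,p)\le\tfrac32\|\nabla p\|_t^2\qquad\forall p\in\mathbb H. \tag{5.3}
$$

For $\xi\in M_t$, define the reconstruction $R_t\xi\in\mathbb H$ and the residual $r_t\xi\doteq\xi-\tau_tR_t\xi$ by
$$
E_t(R_t\xi,q)=(\xi,\phi_tq)_{\partial t}\quad\forall q\in\mathbb H,\qquad(r_t\xi,\tau_t1)_{\partial t}=0 .
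$$
The symmetry of $E_t$ gives $R_t\tau_tp=p$ on $\mathbb H$, and hence $R_tr_t=0$. The local form is
$$
a_t(\xi,\mu)\doteq E_t(R_t\xi,R_t\mu)+h^{-1}(r_t\xi,r_t\mu)_{\partial t}
=(\xi,\phi_tR_t\mu)_{\partial t}+h^{-1}(r_t\xi,r_t\mu)_{\partial t}. \tag{5.4}
$$
Elements of $M$ are extended by zero to the boundary faces, and $R$ acts cell by cell.

It remains to define the load. For every $j$, $-\Delta$ maps $|x-x_t|^2\mathbb P^j$ bijectively onto $\mathbb P^j$. Let $L_t$ be its inverse, and let $\pi_t$ be the $L^2(t)$ projector onto $\mathbb P^{k+1}$. The particular solution $w_t\doteq L_t\pi_tf$ satisfies $\|w_t\|_{B_t}\lesssim h^2\|f\|_t$ by scaling. For $w\in\mathbb P^{k+3}$ and $q\in\mathbb H$, put
$$
\delta_F(w,q)\doteq\omega_F(w,q)-(\phi_Fw,\tau_Fq)_F+(\tau_Fw,\phi_Fq)_F .
$$
This defect vanishes if $w\in\mathbb H$ or $F\in\mathcal F^{\rm bd}$. We set $\Lambda_f(\mu)\doteq(f,R\mu)+\mathcal C(w;\mu)$, where
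$$
\mathcal C(w;\mu)\doteq\sum_t\big(h^{-1}r_t\tau_tw_t-\phi_tw_t,\,r_t\mu\big)_{\partial t}+\sum_{F\in\mathcal F^{\rm in}}\delta_F(w_{t'},[R\mu]).
$$
The correction $\mathcal C$ vanishes when every $w_t$ belongs to $\mathbb H$, since then $r_t\tau_tw_t=0$ and $(\phi_tw_t,r_t\mu)_{\partial t}=E_t(R_tr_t\mu,w_t)=0$.

Given the solution $\lambda$, the approximation in the cells is $u_h|_t\doteq w_t+R_t(\lambda-\tau_tw_t)$.

## 6. Analysis of the discretisation

We use the energy norm $\|\cdot\|_a$, the inner product $\langle\lambda,\mu\rangle\doteq h\sum_t(\lambda,\mu)_{\partial t}$ with norm $\|\cdot\|_0$, and the nonconformity seminorm
$$
|\mu|_{\rm nc}^2\doteq h^{-1}\sum_t\|r_t\mu\|_{\partial t}^2+h^{-1}\sum_{F\in\mathcal F^{\rm in}}|F|\,\big|[R\mu]\big|_F^2 .
$$

### 6.1. Stability

**Lemma 4** (Stability). *The form $a$ is positive definite. For $\xi\in M_t$ and $\mu\in M$,*
$$
a_t(\xi,\xi)+h^{-2}\|R_t\xi\|_t^2\lesssim h^{-1}\|\xi\|_{\partial t}^2, \tag{6.1}
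$$
$$
|\mu|_{\rm nc}\lesssim\|\mu\|_a,\qquad\|\mu\|_0\lesssim\|R\mu\|+h|\mu|_{\rm nc}. \tag{6.2}
$$

*Proof.* Testing the definition of $R_t\xi$ with itself, (5.1) and (5.3) give $\|\nabla R_t\xi\|_t\lesssim h^{-1/2}\|\xi\|_{\partial t}$. Write $R_t\xi=p+c$ with $p(x_t)=0$. Then $\|\tau_tp\|_{\partial t}\lesssim\|\xi\|_{\partial t}$, and $c\,\tau_t1$ is the orthogonal projection of $\xi-\tau_tp$ onto the span of $\tau_t1$. Together with (5.2), this bounds $c$ and $r_t\xi$ and proves (6.1).

On an interior face, write $[R\mu]=p+c$ with $p$ vanishing at the centre of $B_F$. Then
$$
h^{-1}|F|\,|p|_F^2\lesssim\|\nabla R\mu\|_{t}^2+\|\nabla R\mu\|_{t'}^2 .
$$
Also $c\,\tau_F1=r_{t'}\mu-r_t\mu-\tau_Fp$ on $F$, so (5.2) bounds $h^{-1}|F|c^2$ by the energy of the two cells. This proves the first bound in (6.2). The second follows from $\mu=\tau_tR_t\mu+r_t\mu$.

If $\|\mu\|_a=0$, then $R\mu$ is piecewise constant without jumps, and it equals $-r_t\mu=0$ on boundary faces. Hence $R\mu=0$ and $\mu=0$. ∎

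The construction is therefore a positive symmetric hybrid scheme in the sense of Definition 2.

### 6.2. Interpolation and consistency

Let $u\in H_0^1(\Omega)\cap H^{s+1}(\Omega)$ for an integer $1\le s\le k+1$, and let $f=-\Delta u$. Let $u_t^0$ be the $L^2(B_t)$ projection of $u$ onto $\mathbb P^{k+1}$, and put
$$
u_t\doteq u_t^0+L_t\pi_t(f+\Delta u_t^0),\qquad e_t\doteq u_t-u .
$$
Then $-\Delta u_t=\pi_tf$, and $u_t-w_t=u_t^0+L_t\Delta u_t^0$ belongs to $\mathbb H$. By the Bramble–Hilbert lemma,
$$
|e_t|_{H^m(B_t)}\lesssim h^{s+1-m}|u|_{H^{s+1}(B_t)},\qquad m=0,1,2 .
$$

On an interior face, oriented from $t$ to $t'$, define the interpolant $(\mathcal Ju)_F\doteq\tau_Fu_t$ and put $j_F\doteq u_t-u_{t'}$. On each cell let $\xi_t\doteq\mathcal Ju-\tau_tu_t\in M_t$. Thus $\xi_t=0$ and $\xi_{t'}=\tau_Fj_F$ on an interior face, while $\xi_t=-u_t=-e_t$ on a boundary face. The balls $B_t$ have bounded overlap and $B_F\subset B_t\cap B_{t'}$, so (2.1) gives
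$$
\sum_t\Big(h^{-1}\|e_t\|_{\partial t}^2+h\|\nabla e_t\|_{\partial t}^2+h^{-1}\|\xi_t\|_{\partial t}^2\Big)+h^{-1}\sum_{F\in\mathcal F^{\rm in}}|F|\,|j_F|_F^2\lesssim h^{2s}\|u\|_{H^{s+1}}^2. \tag{6.3}
$$

**Lemma 5** (Consistency). *For all $\mu\in M$,*
$$
|a(\mathcal Ju,\mu)-\Lambda_f(\mu)|\lesssim h^s\|u\|_{H^{s+1}}|\mu|_{\rm nc}, \tag{6.4}
$$
$$
|a(\mathcal Ju,\mu)-(f,R\mu)|\lesssim h\|f\|\,|\mu|_{\rm nc},\qquad
\|R\mathcal Ju-u\|+h|\mathcal Ju|_{\rm nc}\lesssim h^2\|f\|. \tag{6.5}
$$

*Proof.* Put $v\doteq R\mu$ and $\mathcal E\doteq a(\mathcal Ju,\mu)-\Lambda_f(\mu)$. Since $u_t-w_t\in\mathbb H$, we may replace $w_t$ by $u_t$ in $\mathcal C$. Green's second identity gives $(f,v_t)_t=-\sum_F\iota_{tF}\omega_F(u_t,v_t)$. Using (5.4) and $r_t\mu=\mu-\tau_tv_t$, we find
$$
\begin{aligned}
\mathcal E&=\sum_t\Big(a_t(\xi_t,\mu)+(\phi_tu_t,\mu)_{\partial t}+\sum_{F\subset\partial t}\iota_{tF}\delta_F(u_t,v_t)\Big)-\sum_{\mathcal F^{\rm in}}\delta_F(u_{t'},[v])\\
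&=\sum_ta_t(\xi_t,\mu)+\sum_{\mathcal F^{\rm in}}\Big((\phi_Fj_F,\mu)_F+\delta_F(j_F,v_t)\Big).
\end{aligned}
$$
Expanding $a_t(\xi_t,\mu)$ by (5.4), and $\delta_F$ by its definition, gives
$$
\mathcal E=h^{-1}\sum_t(r_t\xi_t,r_t\mu)_{\partial t}+\sum_{\mathcal F^{\rm in}}\Big((\phi_Fj_F,r_t\mu)_F+(\tau_Fj_F,\phi_F[v])_F\Big)+\mathfrak T,
$$
where
$$
\mathfrak T\doteq\sum_{\mathcal F^{\rm in}}\omega_F(j_F,v_t)-\sum_{\mathcal F^{\rm bd}}(e_t,\partial_nv_t)_F .
$$

Now $\Delta e_t=f-\pi_tf$ is orthogonal to the harmonic polynomial $v_t$. Hence $\sum_F\iota_{tF}\omega_F(e_t,v_t)=0$ on each cell. Summing over the cells and using $j_F=e_t-e_{t'}$,
$$
\mathfrak T=-\sum_{\mathcal F^{\rm in}}\omega_F(e_{t'},[v])-\sum_{\mathcal F^{\rm bd}}(\partial_ne_t,v_t)_F .
$$
On boundary faces $v_t=-r_t\mu$. So every term of $\mathcal E$ pairs a quantity in (6.3) with one in $|\mu|_{\rm nc}$. Then (5.1) and the Cauchy–Schwarz inequality give (6.4).

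The same bounds give $|\mathcal C(w;\mu)|\lesssim h^{-1}\|w\|\,|\mu|_{\rm nc}\lesssim h\|f\|\,|\mu|_{\rm nc}$. With (6.4) for $s=1$, this proves the first part of (6.5).

For the second part, write $\mathcal Ju=\tau_t(u_t-w_t)+\xi_t'$ on $t$, with $\xi_t'\doteq\xi_t+\tau_tw_t$. Then $h^{-1}\sum_t\|\xi_t'\|_{\partial t}^2\lesssim h^2\|f\|^2$, and
$$
r_t\mathcal Ju=r_t\xi_t',\qquad R_t\mathcal Ju-u=e_t-w_t+R_t\xi_t' .
$$
So (6.1) bounds the residuals and gives $\sum_t\|R_t\mathcal Ju-u\|_{B_t}^2\lesssim h^4\|f\|^2$. The latter estimate also bounds the jumps. ∎

### 6.3. Error estimates

**Lemma 6** (Duality). *If $e\in M$ satisfies $|a(e,\mu)|\le\theta|\mu|_{\rm nc}$ for all $\mu\in M$, then*
$$
\|e\|_a+h^{-1}\|Re\|+h^{-1}\|e\|_0\lesssim\theta .
$$

*Proof.* Taking $\mu=e$, (6.2) gives $|e|_{\rm nc}\lesssim\|e\|_a\lesssim\theta$. Let $z$ solve the Poisson problem with datum $g\doteq Re$. By (6.5),
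$$
\|g\|^2=(g,Re)\lesssim|a(e,\mathcal Jz)|+h\|g\|\,|e|_{\rm nc}\lesssim\theta|\mathcal Jz|_{\rm nc}+\theta h\|g\|\lesssim\theta h\|g\|.
$$
The bound on $\|e\|_0$ follows from (6.2). ∎

**Theorem 2** (Error estimates). *Let Assumption 1 hold, and let $u\in H^{s+1}(\Omega)$ for an integer $1\le s\le k+1$. The scheme of Sect. 5 satisfies*
$$
\Big(\sum_t\|\nabla(u-u_h)\|_t^2\Big)^{1/2}+h^{-1}\|u-u_h\|\lesssim h^s\|u\|_{H^{s+1}} .
$$
*On the unit square or cube it also satisfies $\operatorname{Err}\lesssim h^{k+1}$ for small $h$.*

*Proof.* By (6.4), Lemma 6 applies to $e\doteq\lambda-\mathcal Ju$ with $\theta\simeq h^s\|u\|_{H^{s+1}}$. On each cell $u_h-u=R_te+R_t\xi_t+e_t$. The first claim follows from (6.1), (6.3) and the bounds on $e_t$.

Now take $u=\chi\psi_i$ and an ordinary cell $t\subset\Omega_0$. For small $h$ we have $\mathcal Ju=\pi u=\tau_t\psi_i$ on $\partial t$, and hence $(\sigma_t-\partial_nu,\mu)_{\partial t}=a_t(e,\mu)$. By (6.1) and $e=\tau_tR_te+r_te$, the first two terms of $\operatorname{err}_t(u)^2$ are $\lesssim a_t(e,e)$. The third terms sum to at most $\|e\|_0^2$. ∎

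## 7. The multigrid method

### 7.1. The V-cycle

Let $\mathcal T_0,\dots,\mathcal T_L$ be an agglomeration hierarchy whose levels satisfy Assumption 1, with $h_\ell\le h_{\ell-1}\le h_\ell/\varrho$. Each level carries the scheme of Sect. 5. Define $A_\ell$ by $\langle A_\ell\lambda,\mu\rangle=a_\ell(\lambda,\mu)$.

As in [1], the prolongation averages the coarse reconstructions. For a fine face between cells $t\subset T$ and $t'\subset T'$, where possibly $T=T'$, set
$$
(I_\ell\mu)_F\doteq\tau_F\big(\alpha_FR_T\mu+(1-\alpha_F)R_{T'}\mu\big),\qquad0\le\alpha_F\le1. \tag{7.1}
$$
Define $P_{\ell-1}$ by $a_{\ell-1}(P_{\ell-1}\lambda,\mu)=a_\ell(\lambda,I_\ell\mu)$.

The smoother $S_\ell$ is the additive Schwarz method with exact solves on patches of faces covering $\mathcal F^{\rm in}$. We assume the patches have $N_c$ colours, so that no cell has faces in two patches of one colour. The damping factor $\zeta$ satisfies $0<\zeta<2/N_c$. With $K\doteq1-S_\ell A_\ell$ and $m$ pre- and post-smoothing steps, the error operator of the V-cycle is
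$$
Z_0=0,\qquad Z_\ell=K^m\big(1-I_\ell(1-Z_{\ell-1})P_{\ell-1}\big)K^m .
$$

### 7.2. Convergence

**Lemma 7** (Approximation property). *There is $C_R\lesssim1$ such that*
$$
|a_\ell(\lambda-I_\ell P_{\ell-1}\lambda,\lambda)|\le C_Rh_\ell^2\|A_\ell\lambda\|_0^2\qquad\forall\lambda\in M_\ell. \tag{7.2}
$$

*Proof.* Write $h=h_\ell$ and $\varphi\doteq A_\ell\lambda$. Following [1], we represent the residual by a bulk datum. Define $g|_t\in\mathbb H$ by $(g,q)_t=h(\varphi,\tau_tq)_{\partial t}$ for all $q\in\mathbb H$. Then $\|g\|\lesssim\|\varphi\|_0$, and
$$
\begin{aligned}
|\langle\varphi,\mu\rangle-(g,R\mu)|&\lesssim h\|\varphi\|_0|\mu|_{\rm nc}&&\forall\mu\in M_\ell,\\
|\langle\varphi,I_\ell\mu\rangle-(g,R\mu)|&\lesssim h\|\varphi\|_0|\mu|_{\rm nc}&&\forall\mu\in M_{\ell-1}.
\end{aligned} \tag{7.3}
$$
Indeed, the first difference is $h\sum_t(\varphi,r_t\mu)_{\partial t}$. The second is $h\sum_T\sum_{t\subset T}(\varphi,I_\ell\mu-\tau_tR_T\mu)_{\partial t}$. Only fine faces $F$ lying on a coarse interior face $F'$ contribute to it. On these, the second argument has norm at most $\|\tau_F[R\mu]\|_F\lesssim|F|^{1/2}\big|[R\mu]\big|_{F'}$, and the measures $|F|$ add up to $|F'|$.

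Let $z$ solve the Poisson problem with datum $g$, and put $\lambda_\ell\doteq\lambda$ and $\lambda_{\ell-1}\doteq P_{\ell-1}\lambda$. By (7.3) and (6.5), Lemma 6 applies to $\lambda_j-\mathcal Jz$ on both levels $j$, with $\theta\simeq h\|\varphi\|_0$. Using (6.2) and (6.5) again,
$$
\|R\lambda_j-z\|+h|\lambda_j|_{\rm nc}\lesssim h^2\|\varphi\|_0 .
$$
By (7.3), the quantity to be bounded is
$$
\langle\varphi,\lambda_\ell-I_\ell\lambda_{\ell-1}\rangle=(g,R\lambda_\ell-R\lambda_{\ell-1})+O(h^2\|\varphi\|_0^2)=O(h^2\|\varphi\|_0^2).\qquad∎
$$

**Theorem 3** (V-cycle). *Under the assumptions of Sect. 7.1, there is $C_*$, depending only on $\Omega$, $k$, $\varrho$, $\zeta$ and $N_c$, such that for $m>2C_*$ and every $\ell$,*
$$
\|Z_\ell\|_a\le\delta\doteq\frac{C_*}{m-C_*}<1 .
$$

*Proof.* The colouring puts the spectrum of $S_\ell A_\ell$ in $[0,\zeta N_c]$. Hence $1-K^2\ge(2-\zeta N_c)S_\ell A_\ell$ in the energy inner product. By (6.1), $A_\ell\lesssim h_\ell^{-2}$. Since the patches cover all faces, $\langle S_\ell\varphi,\varphi\rangle\gtrsim\zeta h_\ell^2\|\varphi\|_0^2$. With Lemma 7 this gives
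$$
|X(v)|\le C_*a_\ell((1-K^2)v,v),\qquad X(v)\doteq\|v\|_a^2-\|P_{\ell-1}v\|_a^2 .
$$

We conclude by the induction of Duan, Gao, Tan and Zhang [8]. Let $v=K^m\lambda$. The inequality $m(1-x)x^m\le1-x^m$ on $[0,1]$, applied to $K^2$, gives $|X(v)|\le\frac{C_*}m(\|\lambda\|_a^2-\|v\|_a^2)$. If $\|Z_{\ell-1}\|_a\le\delta$, then
$$
|a_\ell(Z_\ell\lambda,\lambda)|\le|X(v)|+\delta\|P_{\ell-1}v\|_a^2\le(1+\delta)|X(v)|+\delta\|v\|_a^2\le\delta\|\lambda\|_a^2,
$$
because $(1+\delta)C_*/m=\delta$. Since $Z_\ell$ is self-adjoint for $a_\ell$, this bounds its norm. ∎

### 7.3. Smaller coarse spaces

For $k=0$ our scheme has at most $d$ unknowns per face. With fewer, the approximation property can fail.

Take as coarse mesh that of Theorem 1(a) for $k=0$. Take as fine mesh the second barycentric subdivision of its underlying simplices, with the scheme of Sect. 5.

**Corollary 1** (Failure of the approximation property). *Let the coarse scheme be positive and symmetric, agree with Sect. 5 on ordinary cells, and have fewer than $d$ unknowns on each non-planar interior face. Let the prolongation $I$ be linear, enlarge supports by $O(h)$, and agree with (7.1) inside ordinary cells. Then, for small $h$, (7.2) requires $C_R\gtrsim h^{-1}$.*

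*Proof.* The operator $(1-IP)A^{-1}$ is self-adjoint for $\langle\cdot,\cdot\rangle$, so (7.2) bounds its norm by a constant times $C_Rh^2$. For $u=\chi\psi_i$, let $\lambda$ solve the fine problem with load $(f,R\mu)$. Then $\|A\lambda\|_0\lesssim1$ by (6.1), and $\|\lambda-\mathcal Ju\|_0\lesssim h^2$ by (6.5) and Lemma 6. Hence
$$
\|IP\lambda-\mathcal Ju\|_0\lesssim(1+C_R)h^2 .
$$

The function $P\lambda$ solves the coarse problem with load $(f,RI\mu)$, which satisfies (S2). An ordinary cell $T\subset\Omega_0$ is a simplex, so $\tau_T:\mathbb P^1\to M_T$ is bijective. Thus $P\lambda-\pi u=\tau_Tq$ on $\partial T$, with $q\doteq R_TP\lambda-u$ affine.

Choose a fine simplex $t$ with $\bar t\subset T$. On its faces $IP\lambda-\mathcal Ju=\tau_tq$, so
$$
\operatorname{err}_T(u)\lesssim h^{-1}\|q\|_T\lesssim h^{-1/2}\|IP\lambda-\mathcal Ju\|_{\partial t}.
$$
Summing gives $\operatorname{Err}\lesssim(1+C_R)h$, whereas $\operatorname{Err}\gtrsim1$ by Theorem 1(a). ∎

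Property (7.2) is the central hypothesis of the convergence proof in [1]. The corollary does not assert that the V-cycle diverges when this hypothesis fails.

## 8. The minimal number of unknowns

Say that *$r$ unknowns suffice* for a class of meshes of $(0,1)^d$ if every family in the class admits positive symmetric hybrid schemes with at most $r$ unknowns per non-planar interior face and $\operatorname{Err}=O(h^{k+1})$ as $h\to0$.

**Theorem 4** (Exact counts). *Let $d\in\{2,3\}$ and $k\ge0$. There is $\varrho_0(d,k)>0$ such that, for every $0<\varrho\le\varrho_0$:*

*(a) For the meshes satisfying Assumption 1, the least number of unknowns that suffices is $D-1$. This is $2k+2$ for $d=2$ and $(k+1)(k+3)$ for $d=3$.*

*(b) For those whose interior faces are also $\varepsilon$-flat, with $0<\varepsilon\le\varepsilon_0(d,k,\varrho)$, it is $\lfloor D/2\rfloor$. This is $k+1$ for $d=2$ and $\lfloor(k+2)^2/2\rfloor$ for $d=3$.*

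*Both counts are attained by the scheme of Sect. 5, which satisfies Theorems 2 and 3.*

*Proof.* Choose $\varrho_0$ so that the meshes of Theorem 1 satisfy Assumption 1. This choice is independent of $\varepsilon$, because $\eta=\frac12$ in case (b). Theorem 1 then gives the lower bounds. The dimensions of the two elements of Sect. 5, together with Theorem 2, give the upper bounds. ∎

In three dimensions, an arbitrarily small but fixed warping thus costs exactly $\lfloor k/2\rfloor+1$ unknowns more than a planar face, in the worst case. Table 1 compares the counts.

| | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=6$ |
|---|---|---|---|---|---|
| Planar face, $\mathbb P^k(F)$ | 1 | 3 | 6 | 10 | 28 |
| Flat faces, Theorem 4(b) | 2 | 4 | 8 | 12 | 32 |
| General faces, Theorem 4(a) | 3 | 8 | 15 | 24 | 63 |
| Spaces (1.1), at most | 4 | 10 | 20 | 35 | 120 |

*Table 1. Unknowns per face for $d=3$.*

## 9. Conclusion

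For the Poisson problem, the face spaces of [1] can be reduced from $O(k^d)$ to $O(k^{d-1})$ unknowns while keeping the error estimates and the uniform V-cycle. Within the class of Definition 2 the counts of Theorem 4 cannot be lowered. Symmetry forces half the rank of Green's form, and positivity on thin cells forces the full rank of $b_F$.

We have not determined the optimal count for fixed $\varrho$ as $k\to\infty$, and our constants are not tracked in $k$. The construction relies on harmonic polynomials, so variable coefficients would require other local solution spaces. The scheme has not been tested numerically.
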